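\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\sX}{\mathsf X}
\newcommand{\sA}{\mathsf A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\ER}{E_{\mathcal R}}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\bsig}{\boldsymbol\sigma}
\newcommand{\T}{\mathbb T}

\title{General-Sum Markov Games with Private Quantizers:\\ When Do Finite Models Yield Approximate Nash Equilibria?}
\author{Claude}
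\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite model approximations of general-sum Markov games are usually built from one state quantizer that all players share. We ask how much of this sharing is needed. We consider discounted games with a compact metric state space and finite action sets, in which each player forms a finite model with a private quantizer. One fixed probability measure weights the bins, dominates the transitions, and is the initial distribution. We characterize the quantizers for which, as the bins shrink, all equilibria of these models in all such games have asymptotically the costs of stationary approximate Nash equilibria. The condition is that there be a common quantizer which, asymptotically, each player can read from his own bin, and given which the players' bins are independent in the cut norm. The main step is a stability theorem for conditional independence. It has an optimal square-root rate, with a constant that depends only on the number of players. We then displace each quantizer on a torus, with Lebesgue weights, by a fixed calibration error. Two players can meet the condition for all errors by using grids of very different meshes. Three or more players violate it for almost all errors, whatever quantizers they use.
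\end{abstract}

\section{Introduction}

Discounted stochastic games with finitely many states and actions have stationary equilibria. This is due to Shapley \cite{Sha53} in the zero-sum case and to Fink \cite{Fin64} in general. On an uncountable state space the statement is false, even for absolutely continuous transitions \cite{LeMc15}. One therefore looks for approximate equilibria, which Whitt \cite{Whi80} and Nowak \cite{Now85} obtained by passing to simpler games.

Saldi, Arslan, and Y\"uksel \cite{SAY} give an explicit version of this approach, building on a construction for Markov decision processes (MDPs) \cite{SYL17}. They cut the state space into small bins, average the costs and transitions over each bin against a weighting measure, and solve the resulting finite game. All players use the same bins, as they do in related work on state abstraction and learning \cite{IAI24,MaRo26}.

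The main motivation in \cite{SAY}, however, is independent learning. A learner who runs quantized Q-learning, as in \cite{AYY23}, solves an MDP on bins of his own choosing. Even players who intend to use the same grid will not do so if their sensors are calibrated differently. This leads to the question of the present paper: \emph{what must the players' quantizers have in common for their finite models to yield Nash equilibria in the limit?}

Small bins are not enough. A player's bin tells him something about the bins of the others, and this effect need not weaken as the bins shrink. It is well known that private signals can correlate play \cite{Aum74}, and that overlapping partitions can change the equilibria of a game whose payoffs are almost known \cite{Rub89,KaMo97}. Our aim is to determine exactly when these effects are absent.

The closest results we know are exact statements about a single information structure. Aumann and Brandenburger \cite{AuBr95} show that, under a common prior, commonly known conjectures of rational players form a Nash equilibrium. Gossner \cite{Gos00} compares information structures through the equilibria that they generate in all games. The double Markovity lemma of information theory \cite{CsKo11} extracts a common random variable from exact conditional independence relations. These results do not settle our question, because the relations hold only approximately and the number of bins tends to infinity. We need an estimate that is uniform in the number of bins. Its proof borrows an idea of Kun \cite{Kun16}, who decomposes sofic approximations of property (T) groups into expanders by repeatedly removing an improved version of a small set with small boundary.

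\smallskip

{\bf Contributions of the Paper.} All results on games assume a discounted cost, a compact metric state space, finite action sets, and a fixed weighting measure that dominates the transitions and is the initial distribution. No continuity is assumed. (i) We introduce an index $\kappa$ that measures how well one player can predict the conjectures of another. We show that every family of quantizers is within $O(\sqrt\kappa)$ of being conditionally independent given a commonly known quantizer (Theorem~\ref{structure}). The constant depends only on the number of players, and the exponent is optimal. (ii) We prove that the private finite models reproduce Nash equilibrium costs in all games if and only if $\kappa\to0$. In that case, averaging the policies over the common quantizer gives an approximate equilibrium (Theorems~\ref{sufficient} and~\ref{main}). (iii) On a torus with Lebesgue weights, two players can satisfy the criterion for all calibration errors (Theorem~\ref{two}). Three or more players fail it for almost all errors, for bins of any shapes and relative sizes. The failure has an absolute size and occurs, for some of the finite model equilibria, in one fixed game up to relabeling the players (Theorem~\ref{three}). We use the construction of \cite{SAY}, but none of its theorems.

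\smallskip

{\bf Notation.} We fix a compact metric space $\sX$, a Borel probability measure $\lambda$ on $\sX$, a number of players $N\ge2$, and a discount factor $\beta\in(0,1)$. Integrals without a measure, the inner product $\langle\cdot,\cdot\rangle$, and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to $\lambda$. The sup-norm is $\|\cdot\|$. The letter $C$ denotes an absolute constant that may change from line to line.

\section{The Game Model}

A game is specified by action sets $\sA^i$, one-stage costs $c^i(x,\ba)$, and a transition kernel $p(\cdot|x,\ba)$ on $\sX$, where $\ba=(a^1,\dots,a^N)$. Every game in this paper satisfies the following.

\begin{assumption}\label{as}
\leavevmode
\begin{itemize}
\item[(a)] The action sets are finite.
\item[(b)] The costs are bounded and Borel measurable.
\item[(c)] $p(dy|x,\ba)=q(y|x,\ba)\,\lambda(dy)$ for a Borel function $q$.
\end{itemize}
\end{assumption}

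A policy of player $i$ selects a distribution on $\sA^i$ as a measurable function of the history of states and actions. It is \emph{stationary} if it is given by a single kernel $\pi^i(\cdot|x)$. Players randomize independently, so for stationary policies we write $\bpi(\ba|x)=\prod_k\pi^k(a^k|x)$ and $\bpi^{-i}(\ba^{-i}|x)=\prod_{k\ne i}\pi^k(a^k|x)$. The initial state has law $\lambda$, and player $i$ minimizes
\[
J^i(\bpi)=\mathbb E^{\bpi}_\lambda\Big[\sum_{t=0}^\infty\beta^t c^i(x_t,\ba_t)\Big].
\]

\begin{definition}[Approximate equilibrium]
A joint policy $\bsig$ is an \emph{$\varepsilon$-equilibrium} if $J^i(\bsig)\le J^i(\bsig^{-i},\pi^i)+\varepsilon$ for every $i$ and every policy $\pi^i$.
\end{definition}

In particular, a deviating player may use the exact state and the whole history.

\section{Private Finite Models of the $N$-player Game}

A \emph{quantizer} is a finite Borel partition of $\sX$ into \emph{bins} of positive measure. Let player $i$ use the quantizer $\cQ_i$. We write $E_i$ for conditional expectation given $\cQ_i$, that is, for averaging over its bins. Similarly, $\ER$ is conditional expectation given a quantizer $\cR$. Let $\cF_i$ be the set of $\cQ_i$-measurable functions with values in $[-1,1]$.

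Suppose that each player $k$ uses a stationary $\cQ_k$-measurable policy $\pi^k$. The \emph{finite model} of player $i$ is the MDP whose states are the bins $S\in\cQ_i$, with costs and transition probabilities
\[
\frac1{\lambda(S)}\int_S c^i(x,b,\bpi^{-i}(x))\,\lambda(dx),\qquad
\frac1{\lambda(S)}\int_S p(S'|x,b,\bpi^{-i}(x))\,\lambda(dx),\qquad b\in\sA^i.
\]
We call $\bpi$ a \emph{model equilibrium} if each $\pi^i$ is optimal in the finite model of player $i$ from every bin. By dynamic programming, this means that there are $\cQ_i$-measurable functions $v^i$ with
\begin{equation}\label{bellman}
v^i(x)=\min_{b}\hat G^i(x,b)=\sum_b\pi^i(b|x)\,\hat G^i(x,b),
\end{equation}
where
\begin{align*}
H^i(x,\ba)&=c^i(x,\ba)+\beta\int v^i(y)\,p(dy|x,\ba),\\
\hat G^i(\cdot,b)&=\sum_{\ba^{-i}}E_i\big[\bpi^{-i}(\ba^{-i}|\cdot)\,H^i(\cdot,b,\ba^{-i})\big].
\end{align*}
The optimal stationary policies of a finite MDP form a nonempty convex set, whose graph is closed in the data of the MDP. Hence model equilibria exist by Kakutani's theorem. When $\cQ_1=\dots=\cQ_N$, they are the stationary equilibria of the finite game of \cite{SAY} with these bins and with weighting measure $\lambda$.

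A \emph{scheme} is a sequence $(\cQ_1^n,\dots,\cQ_N^n)$, $n\ge1$, in which the largest diameter $\delta_n$ of a bin tends to zero.

\begin{definition}[Consistency]
A scheme is \emph{consistent} if the following holds for every game and every sequence $\bpi_n$ of model equilibria. There are stationary $\varepsilon_n$-equilibria $\bsig_n$ of the original game such that $\varepsilon_n\to0$ and $J^i(\bpi_n)-J^i(\bsig_n)\to0$ for all $i$.
\end{definition}

\begin{remark}
We do not require $\bpi_n$ itself to be an approximate equilibrium. A player with finer bins can use them in place of a private lottery, and a deviator who sees the exact state would see the outcome of this lottery. The definition disregards this effect, which makes the negative results below stronger.
\end{remark}

\subsection{Two Measures of Mismatch}

Let $\cF_{-i}$ be the set of products $F=\prod_{k\ne i}f_k$ with $f_k\in\cF_k$. The probability that the opponents of player $i$ choose given actions is such a product, and $E_iF$ is then his conjecture about that event. Our first quantity is the error with which another player predicts this conjecture:
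\begin{equation}\label{kappa}
\kappa=\max_{i\ne j}\ \sup_{F\in\cF_{-i}}\|E_iF-E_jE_iF\|_2^2 .
\end{equation}
It depends only on $\cQ_1,\dots,\cQ_N$ and $\lambda$. The second quantity refers to a candidate common quantizer $\cR$. We put $\rho(\cR)=\alpha(\cR)+\iota(\cR)$, where
\begin{align*}
\alpha(\cR)&=\max_i\ \sup\big\{\|g-E_ig\|_1:\ g\text{ is $\cR$-measurable},\ \|g\|\le1\big\},\\
\iota(\cR)&=\sup_{f_k\in\cF_k}\Big|\int\prod_{k=1}^Nf_k-\int\prod_{k=1}^N\ER f_k\Big|.
\end{align*}
Thus $\alpha(\cR)$ is small when every player nearly knows the bin of $\cR$. The number $\iota(\cR)$ is the cut-norm distance between the joint law of the players' bins and the law they would have if they were independent given $\cR$.

\begin{lemma}\label{conjecture}
For every quantizer $\cR$ and every $F=\prod_{k\ne i}f_k\in\cF_{-i}$,
\begin{equation}\label{star}
\Big\|E_iF-\prod_{k\ne i}\ER f_k\Big\|_1\le\rho(\cR).
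\end{equation}
Moreover, $\|E_iF-E_jE_iF\|_1\le3\rho(\cR)$ for all $j$, and $\kappa\le6\rho(\cR)$.
\end{lemma}

\begin{proof}
Let $g=\prod_{k\ne i}\ER f_k$. For $f_i\in\cF_i$ we have $\int f_ig=\int(\ER f_i)g$, and so $|\int f_i(F-g)|\le\iota(\cR)$. Taking the supremum over $f_i$ gives $\|E_iF-E_ig\|_1\le\iota(\cR)$. Since $\|E_ig-g\|_1\le\alpha(\cR)$, this proves \eqref{star}. Next,
\[
\|E_iF-E_jE_iF\|_1\le2\|E_iF-g\|_1+\|g-E_jg\|_1\le3\rho(\cR).
\]
The last claim follows because $|E_iF-E_jE_iF|\le2$.
\end{proof}

We also record two standard facts.

\begin{lemma}\label{compact}
(a) If $k\in L^1(\lambda\otimes\lambda)$, then the functions $\int k(\cdot,y)\phi(y)\lambda(dy)$ with $\|\phi\|\le1$ form a relatively compact subset of $L^1(\lambda)$.

(b) Let $T_n$ be linear contractions of $L^1(\lambda)$ with $T_n\phi\to\phi$ for every continuous $\phi$. Then $T_n\phi\to\phi$ uniformly on compact subsets of $L^1(\lambda)$. This applies to the operators $E_i$ along any scheme.
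\end{lemma}

\begin{proof}
For (a), approximate $k$ in $L^1$ by a finite sum of products $k_1(x)k_2(y)$. This approximates the given set uniformly by a bounded finite-dimensional set. For (b), cover the compact set by finitely many small balls centered at continuous functions. The last sentence follows from uniform continuity and $\delta_n\to0$.
\end{proof}

\section{Extraction of a Common Quantizer}

By Lemma~\ref{conjecture}, a good common quantizer makes $\kappa$ small. We now prove the converse.

\begin{theorem}\label{structure}
There is an absolute constant $C$ such that, for all quantizers $\cQ_1,\dots,\cQ_N$,
\[
\frac\kappa6\ \le\ \inf_{\cR}\rho(\cR)\ \le\ CN^2\sqrt\kappa .
\]
\end{theorem}

Splitting $\sX$ repeatedly along cuts that all players nearly know would incur an error at each level of splitting, and the number of levels grows with the number of bins. We instead build $\cR$ from small sets upward, and bound the boundaries of all its bins at once.

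\begin{proof}
The left inequality is in Lemma~\ref{conjecture}. For the right one, we identify $\sX$ with the finite set of atoms of positive measure of $\cQ_1\vee\dots\vee\cQ_N$. Null atoms can be added to any bin at the end.

\emph{Step 1: two quadratic forms.} Let $K=E_1E_2E_1$. Define symmetric probability measures on $\sX\times\sX$, each with marginals $\lambda$, by
\[
W_k(A\times B)=\langle1_A,E_k1_B\rangle,\qquad W(A\times B)=\langle1_A,K1_B\rangle .
\]
Put
\begin{align*}
\cD(f)&=\sum_{k=1}^N\|f-E_kf\|_2^2=\sum_{k=1}^N\iint(f(x)-f(y))_+^2\,dW_k,\\
\cE(f)&=\langle f,f-Kf\rangle=\iint(f(x)-f(y))_+^2\,dW,
\end{align*}
and write $\partial S=\cE(1_S)=W(S\times S^c)$. We have $\cE(f)=\|f-E_1f\|_2^2+\|E_1f-E_2E_1f\|_2^2$. The last norm is at most $\|E_1f-E_2f\|_2\le\|f-E_1f\|_2+\|f-E_2f\|_2$. Hence
\begin{equation}\label{forms}
\cE(f)\le3\cD(f).
\end{equation}
If $\|f\|\le1$, then $Kf=E_1F$ with $F=E_2E_1f\in\cF_{-1}$, so $\cD(Kf)\le N\kappa$. Apply this to $f=\sum_l\pm1_{S_l}$ and average over independent uniform signs. Since $\cD$ is a quadratic form, we obtain
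\begin{equation}\label{signs}
\sum_l\cD(K1_{S_l})\le N\kappa\qquad\text{for all disjoint sets }S_1,S_2,\dots.
\end{equation}

\emph{Step 2: enlarging a minimal sparse set.} Call a nonempty set $S$ \emph{sparse} if $\partial S\le\lambda(S)/5$. Suppose that $S$ is sparse and has no sparse proper subset. We claim that there is a set $S'$ with
\begin{equation}\label{enlarge}
S\subset S',\qquad \lambda(S')<2\lambda(S),\qquad \cD(1_{S'})\le12\big(2N\,\cD(K1_S)\,\lambda(S)\big)^{1/2}.
\end{equation}
Let $g=K1_S$. For $x\in S$ and $T=S\setminus\{x\}$, minimality gives $\partial T\ge\lambda(T)/5$. Therefore
\[
-\tfrac15\lambda(\{x\})\le\partial T-\partial S=W(\{x\}\times T)-W(\{x\}\times S^c)\le(2g(x)-1)\,\lambda(\{x\}).
\]
Thus $g\ge2/5$ on $S$. Since $\int_{S^c}g=\partial S$, we also have
\[
\lambda(g>1/4)\le\lambda(S)+4\,\partial S<2\lambda(S).
\]
So every level set $\{g>t\}$ with $1/4\le t\le1/3$ has the first two properties in \eqref{enlarge}. By the Cauchy--Schwarz inequality,
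\begin{align*}
\int_{1/4}^{1/3}\cD(1_{\{g>t\}})\,dt
&\le\sum_{k=1}^N\iint(g(x)-g(y))_+\,1_{\{g(x)>1/4\}}\,dW_k\\
&\le\big(\cD(g)\cdot N\lambda(g>1/4)\big)^{1/2}.
\end{align*}
Hence one of these level sets has the third property.

\emph{Step 3: the quantizer.} Set $Y_1=\sX$. As long as $Y_l$ has a sparse subset, choose one of least measure and call it $S_l$. Take $S_l'$ as in \eqref{enlarge}, and put
\[
R_l=Y_l\cap S_l',\qquad Y_{l+1}=Y_l\setminus S_l'.
\]
The procedure stops at a set $R_0$ with no sparse subset. Let $\cR$ consist of the nonempty sets among $R_0,R_1,\dots$.

The sets $S_l$ are disjoint, because $S_l\subset R_l$. So \eqref{enlarge}, the Cauchy--Schwarz inequality, and \eqref{signs} give
\[
b:=\sum_{l\ge1}\cD(1_{S_l'})\le17N\sqrt\kappa .
\]
Let $\Delta$ be the set of pairs $(x,y)$ that lie in different bins of $\cR$. Each such pair is separated by some $S_l'$. With \eqref{forms}, this yields
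\begin{equation}\label{boundary}
W_k(\Delta)\le2b\quad\text{for all }k,\qquad W(\Delta)\le6b .
\end{equation}
If $g$ is $\cR$-measurable and $\|g\|\le1$, then $\|g-E_kg\|_1\le\iint|g(x)-g(y)|\,dW_k\le4b$. Hence
\begin{equation}\label{alpha}
\alpha(\cR)\le68N\sqrt\kappa .
\end{equation}

\emph{Step 4: conjectures are nearly constant on the bins.} For every $l\ge0$,
\begin{equation}\label{expand}
\lambda(T)\le5\,\partial T\qquad\text{whenever }T\subset R_l\text{ and }\lambda(T)\le\lambda(R_l)/2 .
\end{equation}
For $l=0$ this is the stopping rule. For $l\ge1$ we have $T\subset Y_l$ and $\lambda(T)<\lambda(S_l)$, so $T$ is not sparse.

Let $\|h\|\le1$, and let $\mu_l$ be a median of $h$ on $R_l$. Put $T_{l,t}=R_l\cap\{h>t\}$ for $t\ge\mu_l$, and $T_{l,t}=R_l\cap\{h\le t\}$ for $t<\mu_l$. These sets satisfy \eqref{expand}. A pair leaving $T_{l,t}$ either belongs to $\Delta$ or stays in $R_l$ and crosses the level $t$. By the symmetry of $W$, it follows that $\sum_l\partial T_{l,t}\le\partial\{h>t\}+W(\Delta)$. Consequently, by \eqref{boundary},
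\begin{align*}
\|h-\ER h\|_1&\le2\sum_l\int_{R_l}|h-\mu_l|=2\int_{-1}^1\sum_l\lambda(T_{l,t})\,dt\\
&\le10\iint(h(x)-h(y))_+\,dW+120b\ \le\ 10\,\cE(h)^{1/2}+120b .
\end{align*}
Take $h=E_iF$ with $F\in\cF_{-i}$. Then $\cE(h)\le3N\kappa$ by \eqref{kappa} and \eqref{forms}. Testing against $\cR$-measurable functions shows that $\|\ER E_iF-\ER F\|_1\le\alpha(\cR)$. We conclude that
\begin{equation}\label{agree}
\|E_iF-\ER F\|_1\le CN\sqrt\kappa\qquad\text{for all }i\text{ and }F\in\cF_{-i}.
\end{equation}

\emph{Step 5: independence.} Given $f_k\in\cF_k$, we replace the factors of $\int\prod_kf_k$ by their $\cR$-averages one at a time. At step $i$, let $g=\prod_{k<i}\ER f_k$ and $F=\prod_{k>i}f_k\in\cF_{-i}$. Since $(E_ig)f_i$ is $\cQ_i$-measurable,
\[
\Big|\int gf_i(F-E_iF)\Big|=\Big|\int(g-E_ig)f_i(F-E_iF)\Big|\le2\alpha(\cR).
\]
Also $\int gf_i\,\ER F=\int g(\ER f_i)F$. So \eqref{alpha} and \eqref{agree} give
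\[
\Big|\int gf_iF-\int g(\ER f_i)F\Big|\le CN\sqrt\kappa .
\]
Summing over $i$, we get $\iota(\cR)\le CN^2\sqrt\kappa$. Together with \eqref{alpha}, this proves the theorem.
\end{proof}

\begin{remark}[The exponent is optimal]
Let two players observe uniform signs $s_1$ and $s_2$ with correlation $\theta\in(0,1/2]$. Then $E_1s_2=\theta s_1$ and $E_2E_1s_2=\theta^2s_2$, so $\kappa=\theta^2(1-\theta^2)$. Lemma~\ref{conjecture} gives $\rho(\cR)\ge(\theta-\theta^2)/3\ge\sqrt\kappa/6$ for every $\cR$.
\end{remark}

\section{Discounted Cost}

We return to games. The first result says that a common quantizer converts model equilibria into approximate equilibria of the original game.

\begin{theorem}\label{sufficient}
Consider a scheme and quantizers $\cR_n$ with $\rho(\cR_n)\to0$, where $\rho$ is computed for $(\cQ^n_1,\dots,\cQ_N^n)$. Let $\bpi_n$ be model equilibria of a game satisfying Assumption~\ref{as}, and define
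\[
\sigma_n^k(b|\cdot)=E_{\cR_n}\pi_n^k(b|\cdot),\qquad b\in\sA^k .
\]
Then $\bsig_n$ is a stationary $\varepsilon_n$-equilibrium with $\varepsilon_n\to0$, and $J^i(\bpi_n)-J^i(\bsig_n)\to0$ for all $i$.
\end{theorem}

\begin{proof}
Fix a player $i$. We drop the index $n$, and the superscript $i$ on $v$, $H$, and $\hat G$. We write $\phi\approx\psi$ when $\|\phi-\psi\|_1\to0$ as $n\to\infty$. The functions $v$ and $H$ are bounded by $L=\|c^i\|/(1-\beta)$.

\emph{Step 1: Bellman residuals.} For continuous $\phi$ with $\|\phi\|\le1$, \eqref{star} gives $E_1E_2\phi\approx\ER E_2\phi$, and hence $\ER\phi\approx\phi$. By Lemma~\ref{compact}(a), the functions $H(\cdot,\ba)$ stay in a compact subset of $L^1(\lambda)$. Lemma~\ref{compact}(b) therefore gives $E_iH\approx H\approx\ER H$. Define
\[
G(x,b)=\sum_{\ba^{-i}}\bsig^{-i}(\ba^{-i}|x)\,H(x,b,\ba^{-i}),\qquad \tilde G(\cdot,b)=\ER G(\cdot,b).
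\]
By \eqref{star}, $E_i\bpi^{-i}(\ba^{-i}|\cdot)\approx\bsig^{-i}(\ba^{-i}|\cdot)$. It follows that $\hat G\approx G\approx\tilde G$. Now \eqref{bellman} gives $v\approx\min_bG(\cdot,b)$ and
\[
\int\sum_b\pi^i(b|\cdot)\Big[\tilde G(\cdot,b)-\min_{b'}\tilde G(\cdot,b')\Big]\to0 .
\]
The bracket is nonnegative and $\cR$-measurable, so replacing $\pi^i$ by $\sigma^i$ does not change the integral. Hence the function
\[
r=\Big|v-\min_bG(\cdot,b)\Big|+\Big|v-\sum_b\sigma^i(b|\cdot)G(\cdot,b)\Big|
\]
satisfies $r\approx0$ and $0\le r\le4L$.

\emph{Step 2: deviations from $\bsig$.} Define integrable functions by $\bar m_0=1$ and
\[
\bar m_{t+1}(y)=\sum_{\ba}\int q(y|x,\ba)\,\bar m_t(x)\,\lambda(dx).
\]
By induction, under any joint policy $x_t$ has a density bounded by $\bar m_t$. Thus $\mathbb E\sum_t\beta^tr(x_t)$ is at most
\[
\eta=\sum_{t\ge0}\beta^t\min\Big\{4L,\int r\,\bar m_t\Big\},
\]
and $\eta\to0$ by dominated convergence.

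Let the other players use $\bsig^{-i}$. Given the history and the action $b$ of player $i$, the expectation of $c^i(x_t,\ba_t)+\beta v(x_{t+1})$ is $G(x_t,b)\ge v(x_t)-r(x_t)$. If $b$ is drawn from $\sigma^i$, the mean of $G(x_t,b)$ is within $r(x_t)$ of $v(x_t)$. Multiplying by $\beta^t$ and summing over $t$, we obtain
\[
\inf_{\tau^i}J^i(\bsig^{-i},\tau^i)\ge\int v-\eta,\qquad\Big|J^i(\bsig)-\int v\Big|\le\eta ,
\]
where the infimum is over all policies. So player $i$ gains at most $2\eta$ by deviating.

\emph{Step 3: the cost of $\bpi$.} Let $z=\sum_{\ba}\bpi(\ba|\cdot)H(\cdot,\ba)-v$. Then $\|z\|\le2L$, and $E_iz=0$ by \eqref{bellman}. If $m_t$ is the density of $x_t$ under $\bpi$, the same summation gives
\[
J^i(\bpi)-\int v=\sum_{t\ge0}\beta^t\int z\,m_t=\sum_{t\ge0}\beta^t\int z\,(m_t-E_im_t).
\]
We have $m_0=1$, and $m_{t+1}=\sum_{\ba}\int q(\cdot|x,\ba)\bar m_t(x)\phi_{\ba}(x)\lambda(dx)$ for some functions $0\le\phi_{\ba}\le1$. By Lemma~\ref{compact}, $E_im_t\approx m_t$ for each $t$. Each integral in the last sum is bounded by $4L$, so $J^i(\bpi)-\int v\to0$. With Step 2, this proves the theorem.
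\end{proof}

We can now answer the question of the introduction. For a scheme, let $\kappa_n$ be the index \eqref{kappa} of $(\cQ_1^n,\dots,\cQ_N^n)$.

\begin{theorem}\label{main}
For any scheme, the following are equivalent.
\begin{itemize}
\item[(a)] The scheme is consistent.
\item[(b)] The property in the definition of consistency holds for all games in which $p(\cdot|x,\ba)=\lambda$ and the costs do not depend on the state.
\item[(c)] $\kappa_n\to0$.
\item[(d)] There are quantizers $\cR_n$ with $\rho(\cR_n)\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Theorem~\ref{structure} shows that (c) implies (d), and Theorem~\ref{sufficient} shows that (d) implies (a).

Suppose that (c) fails. Along a subsequence there are fixed $i\ne j$, a number $\eta>0$, and products $F_n=\prod_{k\ne i}f_{k,n}\in\cF_{-i}$ such that $h_n=E_iF_n$ satisfies $\|h_n-E_jh_n\|_2\ge\eta$. We elicit these conjectures with quadratic scoring rules. Fix an integer $m\ge2/\eta$, and let $D=\{-1,-1+1/m,\dots,1\}$. Each player $k\ne i$ chooses a sign $s^k$. Player $i$ chooses $r\in D$, and player $j$ chooses $z\in D$ in addition to his sign. Let $p(\cdot|x,\ba)=\lambda$ and
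\[
c^i=\Big(r-\prod_{k\ne i}s^k\Big)^2,\qquad c^j=(z-r)^2,\qquad c^k=0\quad(k\ne i,j).
\]
Transitions are uncontrolled, so optimality is myopic. For a stationary policy, $(1-\beta)J^k$ is the expected one-stage cost.

Let each player $k\ne i$ draw his sign with mean $f_{k,n}(x)$. Let player $i$ choose a point $r_n(x)\in D$ nearest to $h_n(x)$, and let player $j$ choose a point $z_n(x)\in D$ nearest to $E_jr_n(x)$. Ties are broken by a fixed rule. No player's cost depends on his own sign, so this is a model equilibrium $\bpi_n$. Since $z_n$ is $\cQ_j^n$-measurable, $\|z_n-h_n\|_2\ge\eta$. Therefore
\[
(1-\beta)J^j(\bpi_n)=\|z_n-r_n\|_2^2\ge\Big(\eta-\frac1{2m}\Big)^2\ge\frac9{16}\eta^2 .
\]

Now let $\bsig$ be any stationary $\varepsilon$-equilibrium. Let $h(x)$ be the mean of $\prod_{k\ne i}s^k$ at $x$ under $\bsig$, and let $\bar h(x)$ be a nearest point of $D$. Given $x$, the report $r$ is independent of the signs. So the one-stage cost of player $i$ is $\mathbb E(r-h)^2+\int(1-h^2)$. He can deviate to $\bar h$, and hence $\mathbb E(r-h)^2\le1/(4m^2)+\varepsilon$. Player $j$ can also deviate to $z=\bar h$. This gives
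\[
(1-\beta)J^j(\bsig)\le\mathbb E(\bar h-r)^2+\varepsilon\le\frac1{m^2}+3\varepsilon\le\frac{\eta^2}4+3\varepsilon .
\]
Comparing the two bounds on $J^j$, we see that (b) fails.
\end{proof}

By (b), the criterion is unchanged if one restricts attention to games with continuous costs and setwise continuous transitions, as in \cite{SAY}. Total variation continuity does not change it either.

\section{Calibration Errors}

In this section $\sX$ is the torus $\T^d$ and $\lambda$ is Lebesgue measure. We begin with two applications of Theorem~\ref{main}.

\begin{example}[Different quantizers can be consistent]
Let $d\ge N$, and let $\cR_n$ be the grid of cubes of side $1/n$. Let player $k$ cut each cube into slabs along the $k$th coordinate. Then $\rho(\cR_n)=0$, however thin the slabs are.
\end{example}

\begin{example}[Translates of one grid can be inconsistent]\label{shift}
Let $d=1$ and $N=2$. Both players use $4n$ equal intervals, and the grids are offset by a fixed fraction $\theta\in(0,1)$ of a bin. Let $f\in\cF_2$ repeat the pattern $1,1,-1,-1$, and put $w=\theta^2+(1-\theta)^2$. Then $\|E_1f\|_2^2=w$ and $E_2E_1f=wf$. Hence $\kappa_n\ge w-w^2\ge\theta(1-\theta)$ for all $n$.
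\end{example}

Suppose now that the sensor of player $k$ has a fixed bias $u_k\in\T^d$. For $u=(u_1,\dots,u_N)$, the \emph{displaced scheme} is $(\cQ_1^n+u_1,\dots,\cQ_N^n+u_N)$, in which every bin of player $k$ is translated by $u_k$. We ask whether a scheme can be designed to be consistent without knowledge of $u$.

\subsection{Two Players}

\begin{theorem}\label{two}
Let $N=2$. Let $\cQ_2^n$ be the grid of cubes of side $1/n$, and let the bins of $\cQ_1^n$ have diameter at most $\delta_n'$, where $n\delta_n'\to0$. Then the displaced scheme is consistent for every $u$.
\end{theorem}

\begin{proof}
Take $\cR=\cQ_2^n+u_2$. Every $f_2\in\cF_2$ is $\cR$-measurable, so $\iota(\cR)=0$. An $\cR$-measurable function $g$ agrees with $E_1g$ at all points farther than $\delta_n'$ from the faces of the cubes. Hence $\alpha(\cR)\le4dn\delta_n'\to0$, and Theorem~\ref{main} applies.
\end{proof}

In particular, the failure in Example~\ref{shift} can be repaired by making one of the two grids much coarser.

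\subsection{Three or More Players}

With three players, separating the scales no longer helps, because the two finer players then share information that the third lacks. We show that no other design helps either.

For $\{i,j,k\}=\{1,2,3\}$, let $\Gamma_i$ be the following game of a team against an adversary. Players $j$ and $k$ choose signs $s^j$ and $s^k$, and player $i$ chooses $r\in\{-1,-0.9,\dots,0.9,1\}$. The kernel is $p(\cdot|x,\ba)=\lambda$, and
\[
c^i=(s^j-r)(s^k-r),\qquad c^j=c^k=-c^i .
\]
Any further players have one action and zero cost. The team profits only from correlation that it can hide from the adversary, apart from a small rounding term. The idea that noisy observations of one source provide such correlation is familiar from secret key agreement \cite{Mau93}.

We use the following theorem of von Stengel and Koller \cite{vSKo97}. Consider a finite game in which the members of a team have a common payoff and a single adversary has its negative. Then some Nash equilibrium gives the team the largest payoff that it can guarantee with independent mixed strategies.

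\begin{theorem}\label{three}
Let $N\ge3$, and consider any scheme on $\T^d$. For almost every $u$, the displaced scheme is not consistent. More precisely, for almost every $u$ there are $i\in\{1,2,3\}$ and model equilibria $\bpi_n$ of $\Gamma_i$ with
\[
\limsup_{n\to\infty}\,(1-\beta)J^i(\bpi_n)\ge\frac1{144},
\]
whereas every stationary $\varepsilon$-equilibrium $\bsig$ of $\Gamma_i$ satisfies $(1-\beta)J^i(\bsig)\le\frac1{400}+\varepsilon$.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to a quadratic form.} Suppose that the two signs have means $f_j(x)$ and $f_k(x)$, and let $g=(f_j+f_k)/2$. The expected cost of player $i$ at $x$ is
\[
(f_j-r)(f_k-r)=(g-r)^2-\tfrac14(f_j-f_k)^2 .
\]
An adversary who sees $x$ can choose $r$ with $|g-r|\le1/20$. This proves the claim about $\bsig$.

For the rest of the proof, $E_l$ and $\cF_l$ refer to the displaced quantizer $\cQ_l^n+u_l$. Against an adversary who sees only his bin, the team can guarantee
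\[
\gamma_{n,i}(u)=\max_{f_j\in\cF_j,\ f_k\in\cF_k}\Phi_i(f_j,f_k),\qquad
\Phi_i(f_j,f_k)=\|g-E_ig\|_2^2-\tfrac14\|f_j-f_k\|_2^2 .
\]
Apply the theorem of von Stengel and Koller to the one-stage game whose pure strategies are the maps from a player's bins to his actions. Transitions are uncontrolled and bins have positive measure, so the resulting equilibrium defines a model equilibrium with $(1-\beta)J^i(\bpi_n)\ge\gamma_{n,i}(u)$.

The function $\gamma_n=\gamma_{n,1}+\gamma_{n,2}+\gamma_{n,3}$ is continuous in $(u_1,u_2,u_3)$ and takes values in $[0,3]$. Let $u_1,u_2,u_3$ be independent and uniform on arbitrary cubes $U_1,U_2,U_3$. We will show that
\begin{equation}\label{average}
\liminf_{n\to\infty}\mathbb E\,\gamma_n\ge\frac1{48}.
\end{equation}
By Fatou's lemma, $\limsup_n\gamma_n$ then has average at least $1/48$ on every cube of $\T^{3d}$. By Lebesgue's differentiation theorem, it is at least $1/48$ almost everywhere. At each such point, $\limsup_n\gamma_{n,i}\ge1/144$ for some $i$. So it remains to prove \eqref{average}.

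\emph{Step 2: how well each player sees a wave.} For integers $t\ge0$, let $e_t(x)=\exp(2\pi\sqrt{-1}\,t\,x^{(1)})$, where $x^{(1)}$ is the first coordinate. Let $E_l^0$ be conditional expectation for the undisplaced quantizer $\cQ_l^n$, and put $\phi_{l,t}=\overline{e_t}\,E_l^0e_t$. Then $|\phi_{l,t}|\le1$ and
\[
E_le_t(x)=e_t(x)\,\phi_{l,t}(x-u_l).
\]
Define the loss $\ell_l(t,x)=1-\mathbb E|\phi_{l,t}(x-u_l)|^2\in[0,1]$. It has the following properties, in which $o(1)$ tends to zero as $n\to\infty$, uniformly in $t$ and $x$.
\begin{itemize}
\item[(P1)] $\mathbb E\,\phi_{l,t}(x-u_l)=1-\ell_l(t,x)+o(1)$. Indeed, $\phi_{l,t}$ and $|\phi_{l,t}|^2$ have the same integral over each bin of $\cQ_l^n$. The bins cut by the cube $x-U_l$ lie within $\delta_n$ of its boundary.
\item[(P2)] $\ell_l(0,x)=0$. For fixed $n$, $\ell_l(t,x)\to1$ as $t\to\infty$, by the Riemann--Lebesgue lemma.
\item[(P3)] $|\ell_l(t+1,x)-\ell_l(t,x)|\le4\pi\delta_n$. Indeed, $|E_l^0e_{t+1}-e_1E_l^0e_t|\le2\pi\delta_n$.
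\item[(P4)] $\ell_l(t,\cdot)$ is Lipschitz with a constant that depends only on $U_l$, since it is the average of a $[0,1]$-valued function over $x-U_l$.
\end{itemize}

\emph{Step 3: choice of the frequency.} Fix an integer $M$, and divide $\T^d$ into cubes $B$ of side $1/M$, with centers $x_B$. By (P2), there is a first $t=t_B$ at which $\max_{l\le3}\ell_l(t,x_B)\ge1/6$. Let $i_B$ attain this maximum. By (P3) and (P4), for $x\in B$ and $l\le3$,
\begin{equation}\label{levels}
\ell_{i_B}(t_B,x)=\tfrac16+O(1/M)+o(1),\qquad \ell_l(t_B,x)\le\tfrac16+O(1/M)+o(1).
\end{equation}
The choices of $t_B$ and $i_B$ do not depend on $u$.

Fix $i$, and let $e=\sum_{B:\,i_B=i}1_B\,e_{t_B}$. Put $f_j=E_je$, $f_k=E_ke$, $g=(f_j+f_k)/2$, and $h=e-E_ie$. The value of $\Phi_i$ at a pair of complex functions is the sum of its values at the real and the imaginary parts. Hence $\Phi_i(f_j,f_k)\le2\gamma_{n,i}$. Expanding $\|g-E_ig-h\|_2^2\ge0$ and using $E_ih=0$, we get
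\begin{equation}\label{dual}
2\gamma_{n,i}\ge\int\Big[2\operatorname{Re}(g\bar h)-|h|^2-\tfrac14|f_j-f_k|^2\Big].
\end{equation}

The integrand is bounded by an absolute constant. For fixed $M$, the points within $\delta_n$ of the faces of the cubes $B$ therefore contribute $o(1)$. Consider any other point $x\in B$. If $i_B\ne i$, the integrand vanishes. If $i_B=i$, it equals
\[
\operatorname{Re}\big[(\phi_j+\phi_k)(1-\bar\phi_i)\big]-|1-\phi_i|^2-\tfrac14|\phi_j-\phi_k|^2,
\]
where the variables $\phi_l=\phi_{l,t_B}(x-u_l)$ are independent. By (P1), its expectation is, up to $o(1)$,
\[
(1-\ell_j-\ell_k)\,\ell_i-\tfrac14(\ell_j+\ell_k-2\ell_j\ell_k),\qquad \ell_l=\ell_l(t_B,x).
\]
For $\ell_i=1/6$, this polynomial decreases in each of $\ell_j,\ell_k\in[0,1/6]$, and it equals $1/24$ at $\ell_j=\ell_k=1/6$. By \eqref{levels}, the expectation is at least $1/24-O(1/M)-o(1)$.

Each cube $B$ is used for exactly one $i$. Summing \eqref{dual} over $i$ gives
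\[
2\liminf_{n\to\infty}\mathbb E\,\gamma_n\ge\frac1{24}-O(1/M).
\]
Letting $M\to\infty$ proves \eqref{average}, and hence the theorem.
\end{proof}

\section{Conclusion}

For discounted games with finite action sets and a common weighting measure that dominates the transitions and gives the initial law, we have determined when private finite models reproduce Nash equilibrium costs in all games. Asymptotically, the players must share a quantizer, and whatever else they observe must be conditionally independent. On a torus with Lebesgue weights, two players can arrange this for every calibration error, while three or more fail for almost every error. The negative results exhibit some model equilibria that fail, and do not assert that all of them fail. We have not treated player-dependent weighting measures or infinite action sets.

\end{document}
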